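# The Additive Matrix Integer-Valued Autoregressive Model Beyond Stationarity: A Third-Eigenvalue Threshold for Generic Square Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counts classified by type and region can grow geometrically, but the theory of the additive matrix integer-valued autoregressive (Add-MINAR) model requires a spectral radius $\rho<1$. This paper determines how far that requirement can be relaxed. We assume fixed dimensions $m,n\ge2$, Poisson thinning, positive coefficients, mild moment conditions, and distinct eigenvalues, ordered so that $\rho=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_{mn}|$. The answer depends on the number $\kappa$ of leading eigenpairs that determine the coefficients. We prove that $\kappa=3$ for almost every square model, whatever its size. For other shapes we find the generic value of $\kappa$ to within one, and exactly outside a set of shapes of density zero. The conditional least squares estimator of the autoregressive coefficients is consistent if and only if $\rho\le1$ or $|\lambda_\kappa|^2\ge\rho$. The projection estimator obeys the same criterion with $\lambda_{mn}$ in place of $\lambda_\kappa$. For $\rho>1$ and $T$ observations, we prove local minimax lower bounds of order $T^{-1/2}$, $T^{-1}$ and $(\rho/|\lambda_\kappa|^2)^{T/2}$ when $|\lambda_\kappa|^2$ is below, at and above $\rho$, respectively. A weighted estimator attains all three rates.

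## 1 Introduction

Many count series record events that generate further events, such as infections or offences. Thinning models describe this mechanism for one series (Al-Osh and Alzaid, 1987) and for several (Latour, 1997). When events are classified in two ways, the observations are matrices. Chen et al. (2021) and Zhang (2024) introduced bilinear and additive autoregressions for real matrices, and Xu, Yang and Zhu (2025) developed a bilinear model for counts. Cui, Hu and Guo (2026) proposed the Add-MINAR model, which separates row effects, column effects and the inertia of each cell. They studied a projection estimator (PROJ) and an iterative conditional least squares estimator (ICLSE), and found ICLSE more accurate in simulations.

Their theory concerns stable processes, as do recent high-dimensional results for matrix autoregressions (Xu, Sarkar, Khare and Michailidis, 2026). It therefore excludes, for example, the early phase of an outbreak recorded by age group and region. Unstable counts have mainly been studied as branching processes. Kesten and Stigum (1966) showed that an eigenvalue $\lambda$ of the mean matrix stands out from the noise when $|\lambda|^2>\rho$ and is lost in it when $|\lambda|^2<\rho$. Wei and Winnicki (1990) treated weighted least squares for one type, and Körmendi and Pap (2018) treated least squares for two critical types. Maaouia and Touati (2005) studied inference, including least squares, for an unrestricted supercritical mean matrix.

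The additive structure changes this problem. An unrestricted mean matrix is determined only by all $mn$ of its eigenpairs, so its weakest mode limits the accuracy of estimation. An additive matrix has far fewer free entries, and a few strong modes might determine all of them. Qi and Ranard (2019) asked a similar question about local Hamiltonians, and observed that analyticity reduces it to finding one example. Park and Nakatsukasa (2023) recover banded Kronecker sums from products with chosen vectors. Here the vectors must be eigenvectors of the unknown matrix, and examples are needed in every dimension. We construct them from colourings of the cells, using the tree modules of Ringel (1998, 2013) and Weist (2010).

The paper makes three contributions, all for Poisson thinning, positive coefficients and distinct eigenvalues. First, we show that three eigenpairs determine a generic square model, and we give nearly matching bounds for all shapes. Second, we find exactly when ICLSE and PROJ are consistent. In every square dimension there is a set of coefficients of positive measure on which ICLSE converges exponentially fast and PROJ is inconsistent. Third, we prove a lower bound for all estimators in the explosive case and show that reweighting attains its rate. To our knowledge, these are the first results on estimating the model without stationarity.

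Section 2 sets out the model and Section 3 the estimators. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

*Notation.* The symbols $\otimes$ and $\odot$ denote Kronecker and entrywise products, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The matrix $\Delta_{ij}$ has a one in position $(i,j)$ and zeros elsewhere. Constants hidden in $\lesssim$ and $\asymp$ may depend on the model but not on time. We write $Y_T\gtrsim_P Y_T'$ if for each $\varepsilon>0$ there is $c>0$ with $\liminf_T\mathbb P(Y_T\ge cY_T')\ge1-\varepsilon$. For quadratic forms, the inequality inside this probability must hold at all arguments simultaneously.

## 2 Additive Matrix Integer-Valued Autoregressive Model

### 2.1 Model Specification

Fix $m,n\ge2$ and a nonrandom count matrix $X_1$. Model (III) of Cui, Hu and Guo (2026) is
$$X_t=A\circledast X_{t-1}+X_{t-1}\circledast B^\top+C\circledast\!\cdot\,X_{t-1}+E_t,\qquad \operatorname{diag}(A)=0,\quad\operatorname{diag}(B)=0 .$$
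Here $A$ is $m\times m$, $B$ is $n\times n$ and $C$ is $m\times n$. The first three terms are obtained from $AX_{t-1}$, $X_{t-1}B^\top$ and $C\odot X_{t-1}$ by replacing each product of a coefficient and a count by an independent Poisson variable with that mean. The innovations $E_t$ are i.i.d. count matrices with mean $D$, independent of the thinnings. Their entries may be dependent. We observe $X_1,\dots,X_T$.

### 2.2 Vectorized Representation

Put $N=mn$, and let $x_t,e_t,d$ be the vectorizations of $X_t,E_t,D$. Then
$$x_t=\Phi*x_{t-1}+e_t,\qquad \Phi=I_n\otimes A+B\otimes I_m+\operatorname{diag}(\operatorname{vec}C).\tag{2.1}$$
Given the past, $\Phi*x_{t-1}$ has independent Poisson coordinates with mean vector $\Phi x_{t-1}$. Thus $(x_t)$ is a multitype branching process with immigration.

Allowing real coefficients of either sign in (2.1) gives a linear space $\mathcal L$ of matrices, of dimension
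$$p=mn+m(m-1)+n(n-1).$$
Let $\mathcal L_{\mathbb C}$ be its complexification, and let $\mathcal L_+$ be the cone on which all $p$ coefficients are positive. Members of $\mathcal L_+$ are primitive. Writing $\rho$ for the spectral radius of $\Phi$, we assume the following.

**(I)** $\Phi$ belongs to $\mathcal L_+$ and has distinct eigenvalues.

**(II)** $D\ne0$, and $E_t$ has finite second moments. If $\rho=1$, it has finite fourth moments.

Order the eigenvalues so that $\rho=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_N|$. Choose right and left eigenvectors $v_l,w_l$ with $w_l^\top v_j=1\{l=j\}$. We take them real when $\lambda_l$ is real, and positive when $l=1$.

### 2.3 Parameter Identifiability from Eigenpairs

**Definition 2.1.** A set of vectors in $\mathbb C^N$ is *determining* if no nonzero $H\in\mathcal L_{\mathbb C}$ annihilates all of them. The *determining index* $\kappa=\kappa(\Phi)$ is the least $k$ for which $\{v_1,\dots,v_k\}$ is determining.

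A set of eigenvectors is determining exactly when no other member of $\mathcal L_{\mathbb C}$ shares the corresponding eigenpairs. The number $|\lambda_\kappa|$ does not depend on how ties in the ordering are broken.

## 3 Parameter Estimation

For a linear space $\mathcal M$ of matrices and weights $\omega_t>0$, consider
$$\min_{\Psi\in\mathcal M,\ h\in\mathbb R^N}\ \sum_{t=1}^{T-1}\omega_t\|x_{t+1}-\Psi x_t-h\|^2.\tag{3.1}$$
In every case analysed below, the minimizer is unique with probability tending to one.

### 3.1 Projection Estimation Method

Solve (3.1) with $\mathcal M=\mathbb R^{N\times N}$ and $\omega_t=1$. The estimator $\hat\Phi_{\rm PROJ}$ is the orthogonal projection of the resulting matrix onto $\mathcal L$. It keeps the diagonal and averages the entries that estimate the same element of $A$ or $B$.

### 3.2 Iterative Conditional Least Squares Estimation

The ICLSE $\hat\Phi$ solves (3.1) with $\mathcal M=\mathcal L$ and $\omega_t=1$. We study this exact minimizer, which is the limit of exact block coordinate descent. (The intercept update printed in Cui, Hu and Guo has the factor $2/(T-1)$, where minimization gives $1/(T-1)$.)

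### 3.3 Weighted Conditional Least Squares Estimation

The estimator $\hat\Phi_{\rm W}$ solves (3.1) with $\mathcal M=\mathcal L$ and $\omega_t=(1+\|x_t\|_1)^{-1}$. These are the weights of Wei and Winnicki (1990), applied to the total count.

## 4 Theory

We begin with the determining index.

**Theorem 4.1.** *For all $m,n\ge2$ there is an integer $\kappa(m,n)\ge3$ with the following property. Every $\Phi\in\mathcal L$ outside a proper algebraic subset has distinct eigenvalues, and any $k$ of its $N$ eigenvectors are determining if and only if $k\ge\kappa(m,n)$. Moreover:*

*(a) For all $m,n\ge2$,*
$$1+\Big\lceil\frac{m-1}{n}+\frac{n-1}{m}\Big\rceil\ \le\ \kappa(m,n)\ \le\ 1+\Big\lceil\frac mn+\frac nm\Big\rceil .$$
*The two bounds differ by at most one. They coincide for all but $O(M^{3/2})$ of the pairs with $m,n\le M$.*

*(b) $\kappa(n,n)=3$. Also $\kappa(s(r+1),sr)=3$ for positive integers $s\le2r$ with $sr\ge2$.*

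*(c) Every $\Phi$ satisfying (I) has $\kappa(\Phi)\ge\kappa(m,n)$.*

The proof is in Appendix A.1. The next theorem gives the exact range of validity of the two existing estimators.

**Theorem 4.2.** *Assume (I) and (II). Let $(\tilde\Phi,k)$ be either $(\hat\Phi,\kappa)$ or $(\hat\Phi_{\rm PROJ},N)$. Then $\tilde\Phi\to\Phi$ in probability if and only if $\rho\le1$ or $|\lambda_k|^2\ge\rho$. When $\rho>1$:*

*(a) if $|\lambda_k|^2>\rho$, then $\|\tilde\Phi-\Phi\|=O_P\big((\rho/|\lambda_k|^2)^{T/2}\big)$;*

*(b) if $|\lambda_k|^2=\rho$, then $\|\tilde\Phi-\Phi\|=O_P(T^{-1/2})$;*

*(c) if $|\lambda_k|^2<\rho$, then $\|\tilde\Phi-\Phi\|\gtrsim_P1$.*

The proof is in Appendix A.3. To describe what any estimator can achieve when $\rho>1$, put
$$r_T=\begin{cases}T^{-1/2},&|\lambda_\kappa|^2<\rho,\\ T^{-1},&|\lambda_\kappa|^2=\rho,\\ (\rho/|\lambda_\kappa|^2)^{T/2},&|\lambda_\kappa|^2>\rho.\end{cases}$$

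**Theorem 4.3.** *Assume (I), (II) and $\rho>1$.*

*(a) There is $H_0\in\mathcal L$ with $\|H_0\|=1$ such that, for each $\varepsilon>0$, some $\delta>0$ has the following property. For all $T\ge2$, the matrix $\Phi_T=\Phi+2\delta r_TH_0$ lies in $\mathcal L_+$, and*
$$\inf_{\tilde\Phi}\ \max_{\Psi\in\{\Phi,\Phi_T\}}\mathbb P_\Psi\big(\|\tilde\Phi-\Psi\|\ge\delta r_T\big)\ge\tfrac12-\varepsilon .$$
*The infimum is over all estimators, even those that also observe the innovations.*

*(b) $\|\hat\Phi_{\rm W}-\Phi\|=O_P(r_T)$.*

*(c) If the innovations have independent Poisson entries, no estimator of an entry of $D$ is consistent for all positive $D$, even when $\Phi$ is known.*

The proof is in Appendix A.4. Part (b) holds at each fixed $\Phi$, and part (a) shows that its rate cannot be improved locally uniformly. Part (c) is the multitype form of an observation of Wei and Winnicki (1990), and explains why the other results concern $\Phi$ alone.

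**Corollary 4.1.** *Let $m=n$ and assume (II). For almost every $\Phi\in\mathcal L_+$ with $\rho>1$, the following hold. If $|\lambda_3|^2>\rho$, then ICLSE estimates all entries of $A$, $B$ and $C$ exponentially fast, at the joint rate of the lower bound. If $|\lambda_3|^2<\rho$, then ICLSE is inconsistent and the optimal rate is $T^{-1/2}$.*

## 5 Examples

**Example 5.1 (Two hot spots or three).** Let $m=n\ge2$, and let all row sums of $A$ and $B$ be below $0.01$. Give $h$ cells an inertia $c_{ij}\in(1.18,1.22)$, and give the others an inertia in $(0.3,0.7)$. By Gershgorin's theorem, exactly $h$ eigenvalues have modulus in $(1.16,1.24)$, and the rest have modulus below $0.72$. Since $1.16^2/1.24>1.08$, the theorems give the following for almost every such choice of positive coefficients.

| Hot cells | PROJ | ICLSE | Optimal rate |
|---|---|---|---|
| $h=1,2$ | inconsistent | inconsistent | $T^{-1/2}$ |
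| $h=3$ | inconsistent | error $O_P(0.97^T)$ | attained by ICLSE |

Thus three self-sustaining cells reveal all $3n^2-2n$ coefficients at an exponential rate, and two do not.

**Example 5.2 (A window of inconsistency).** Cui, Hu and Guo use the shapes $3\times3$, $6\times4$, $9\times6$ and $12\times8$. Theorem 4.1(b) gives $\kappa(m,n)=3$ for all four. For the last shape, three eigenpairs supply 288 equations for 284 coefficients.

Take a generic $\Phi\in\mathcal L_+$ of one of these shapes and multiply it by a positive scalar, which leaves the eigenvalue ratios unchanged. ICLSE is inconsistent exactly when
$$1<\rho<(\lambda_1/|\lambda_3|)^2 .$$
It therefore loses consistency just above $\rho=1$ and regains it under faster growth. For PROJ the window extends to $(\lambda_1/|\lambda_{mn}|)^2$.

## 6 Conclusion

Under (I) and (II), the stationarity requirement for consistency of PROJ and ICLSE can be replaced by a necessary and sufficient spectral condition. The additive structure moves the decisive eigenvalue from position $mn$ to position $\kappa$, which is three for generic square arrays. ICLSE benefits from this and PROJ does not. Reweighting attains the optimal rate for every $\rho>1$.

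The results hold in fixed dimension, and their constants depend on the coefficients. Zero coefficients and repeated eigenvalues are not covered. For a set of shapes of density zero, which includes $5\times3$, Theorem 4.1 leaves two possible values of $\kappa(m,n)$.

## Appendix

### A.1 Proof of Theorem 4.1

We work over $\mathbb C$ and identify vectors with $m\times n$ matrices. Then $\mathcal L_{\mathbb C}$ consists of the maps $V\mapsto AV+VB^\top+C\odot V$. Diagonal entries of $A$ and $B$ may be allowed here, since they can be absorbed into $C$. Being determining is an open condition on a tuple of vectors.

Let $\mathcal U\subset\mathcal L_{\mathbb C}$ be the set of matrices with distinct eigenvalues. It contains some diagonal matrices, so it is the complement of a hypersurface and is open, dense and connected. Define $\kappa(m,n)$ as the least size of a determining set of eigenvectors of any member of $\mathcal U$. Part (c) and the "only if" assertion follow from this definition.

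**Step 1: One example suffices.** Let $\tilde{\mathcal U}\to\mathcal U$ be the covering obtained by ordering the eigenvalues in all $N!$ ways. We show that $\tilde{\mathcal U}$ is connected. On the connected set of diagonal members of $\mathcal U$, the eigenvalues are labelled by the cells.

Take two cells $(i,j)$ and $(i',j)$. For $0\le\theta\le\pi$, put
$$c_{ij}=-c_{i'j}=\cos\theta,\qquad a_{ii'}=a_{i'i}=\sin\theta .$$
Let the other entries of $C$ be distinct positive multiples of 10, and let all remaining coefficients vanish. The block on the two chosen cells has eigenvalues $\pm1$ throughout. Each other eigenvalue stays in its own Gershgorin disc of radius one. The path joins two diagonal matrices and exchanges exactly the two chosen labels. The same construction works for two cells in a row. These transpositions generate the symmetric group, so $\tilde{\mathcal U}$ is connected.

On $\tilde{\mathcal U}$, the adjugate $\operatorname{adj}(\lambda_lI-\Phi)$ has range $\mathbb Cv_l$. Hence $v_1,\dots,v_k$ are determining exactly when some $p\times p$ minor of the linear map
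$$H\mapsto\big(H\operatorname{adj}(\lambda_lI-\Phi)\big)_{l\le k}$$
is nonzero. For $k=\kappa(m,n)$, some minor $f$ is not identically zero. Since $\tilde{\mathcal U}$ is a connected complex manifold, the product of $f$ over all permutations of the eigenvalues is not identically zero either. This product is a polynomial in $\Phi$ and the eigenvalues, symmetric in the latter, so it is a polynomial in $\Phi$ alone. At any member of $\mathcal U$ where it is nonzero, every set of $k$ eigenvectors is determining. A nonzero polynomial cannot vanish on all of the real space $\mathcal L$, which proves the generic assertion.

**Step 2: Lower bounds.** A determining set of $k$ vectors requires $kN\ge p$. This is the lower bound in (a). It gives $k\ge3$ unless $m=n=2$, because $p-2N=(m-n)^2+(m-1)(n-1)-1$.

For $m=n=2$ and generic $V_1,V_2$, the map $V\mapsto V_2V_1^{-1}V-VV_1^{-1}V_2$ is nonzero and annihilates both matrices. By openness, no pair is determining.

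**Step 3: From colourings to eigenvectors.** Partition the cells into classes $S_1,\dots,S_k$, and let $V_l$ be a matrix supported in $S_l$. Call this colouring *rigid* if
$$PV_l-V_lQ\text{ is supported in }S_l\text{ for every }l\quad\Longrightarrow\quad P,Q\text{ are diagonal}.\tag{A.1}$$
We claim that a rigid colouring gives $\kappa(m,n)\le k$.

Discard empty classes. Condition (A.1) says that a linear map on pairs with zero diagonals is injective. After a small perturbation we may therefore assume that $V_l$ is nonzero at every cell of $S_l$. The $V_l$ are then determining. Indeed, if $AV_l+V_lB^\top=-C\odot V_l$ for all $l$, with zero diagonals in $A$ and $B$, then (A.1) gives $A=B=0$, and $C=0$ follows.

Put $\mu_l=2^l$ and consider the equations
$$A\tilde V_l+\tilde V_lB^\top+C\odot\tilde V_l=\mu_l\tilde V_l\qquad(l\le k),\tag{A.2}$$
where $\tilde V_l=V_l$ on $S_l$. The $kN$ unknowns are $C$ and the remaining entries of the $\tilde V_l$. At $A=B=0$, a solution is $\tilde V_l=V_l$ with $c_{ij}=\mu_l$ on $S_l$. The Jacobian there is diagonal, with nonzero entries of the forms $V_l(i,j)$ and $\mu_{l'}-\mu_l$. The implicit function theorem gives an analytic solution for $(A,B)$ in a ball around zero.

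We must show that the eigenvalues $\mu_l$ can be made simple. Fix $l$ and a cell $(i_0,j_0)\in S_l$. Take $A=\tau\sum_{i\ne i_0}\Delta_{ii_0}$ and $B=\tau'\sum_{j\ne j_0}\Delta_{jj_0}$. The resulting $\Phi$ is triangular in a suitable order, so its eigenvalues are the $c_{ij}$. Equation (A.2) becomes
$$(\mu_l-c_{ij})\tilde V_l(i,j)=\tau1\{i\ne i_0\}\tilde V_l(i_0,j)+\tau'1\{j\ne j_0\}\tilde V_l(i,j_0).$$
Let $(i,j)\in S_l$ differ from $(i_0,j_0)$. If $(i_0,j)$ or $(i,j_0)$ lies in $S_l$, the right side has a nonzero linear term in $(\tau,\tau')$. Otherwise, the equations at those two cells show that it equals
$$\tau\tau'V_l(i_0,j_0)\big[(\mu_l-c_{i_0j})^{-1}+(\mu_l-c_{ij_0})^{-1}\big].$$
The bracket is nonzero at the origin, because $2\mu_l=\mu_{l'}+\mu_{l''}$ forces $l'=l''=l$. Hence, for generic small $\tau,\tau'$, only $c_{i_0j_0}$ equals $\mu_l$.

It follows that the derivative of the characteristic polynomial at $\mu_l$ is a nonzero analytic function of $(A,B)$, for each $l$. So all the $\mu_l$ are simple for some arbitrarily small $(A,B)$, and the $\tilde V_l$ are then still determining. Eigenvectors of simple eigenvalues vary continuously, so a final perturbation into $\mathcal U$ proves the claim.

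**Step 4: Forests.** An *endomorphism* of $(V_1,\dots,V_K)$ is a pair $(P,Q)$ with $PV_l=V_lQ$ for all $l$. Call the tuple a *forest* if its supports $S_l$ are disjoint and their union $S$ has no cycle, when viewed as a bipartite graph on rows and columns. Give colour $K+1$ to the cells outside $S$, and let $V_{K+1}=Y$ be supported there.

Diagonal matrices $P=\operatorname{diag}(\alpha)$ and $Q=\operatorname{diag}(\beta)$ contribute $(\alpha_i-\beta_j)V_l(i,j)$ to $PV_l-V_lQ$. On a forest, the differences $\alpha_i-\beta_j$ can be prescribed freely. Hence any pair satisfying the hypothesis of (A.1) becomes an endomorphism after its diagonals are changed. Step 3 now gives the following criterion.

**(F)** If every endomorphism of the forest for which $PY-YQ$ vanishes on $S$ is diagonal, then $\kappa(m,n)\le K+1$.

**Step 5: Proof of (b).** For $m=n$, take $V_1=I$, $V_2=J=\sum_i\Delta_{i,i+1}$ and $Y=\sum_{i\ge2}\Delta_{i1}$. The set $S$ is a path. Endomorphisms have $P=Q=\sum_{j=0}^{n-1}\gamma_jJ^j$, and $(PY-YQ)_{ii}=-\gamma_{i-1}$ for $i\ge2$. Thus (F) applies.

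Next, let $\Lambda_r$ be the pair of maps $f\mapsto f$ and $f\mapsto\zeta f$ from polynomials in $\zeta$ of degree below $r$ to polynomials of degree at most $r$. In the monomial bases its support is a path with $2r$ cells. An endomorphism satisfies $P\zeta^j=\zeta^jP1$ for $j\le r$. Taking $j=r$ shows that $P1$ is constant, so the endomorphism is scalar.

The direct sum of $s$ copies of $\Lambda_r$ therefore has the endomorphisms $(G\otimes I_{r+1},G\otimes I_r)$, with $G$ any $s\times s$ matrix. If $s\le2r$, choose distinct matrix units $F_1,\dots,F_s$ in the support of $\Lambda_r$, and put
$$Y=\sum_\alpha\sum_{\beta\ne\alpha}\Delta_{\beta\alpha}\otimes F_\alpha .$$
For $\beta\ne\alpha$, the $\beta$th diagonal block of $PY-YQ$ has the entry $-G_{\alpha\beta}$ at the position of $F_\alpha$. Thus (F) applies again.

**Step 6: The upper bound in (a).** By Step 5 we may assume $m\ne n$, so that $K=\lceil m/n+n/m\rceil\ge3$. By (F) with $Y=0$, it suffices to prove the following claim.

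*If $K\ge3$, $m,n\ge1$ and $m^2+n^2\le Kmn$, then some forest of $K$ matrices of size $m\times n$ has only scalar endomorphisms.*

We follow the covering argument of Ringel (2013), keeping track of endomorphisms. A quiver representation is *exceptional* if it is indecomposable and has no self-extensions. We use two published facts about finite acyclic quivers.

- An exceptional representation has bases in which the nonzero matrix entries are the edges of a tree on the basis vectors (Ringel, 1998).
- Suppose the combined outgoing map at a source is injective. Replacing the space there by the cokernel and reversing the arrows preserves the endomorphism algebra and exceptionality. This is the reflection functor of Bernstein, Gelfand and Ponomarev (1973).

Consider a finite oriented tree in which every vertex is a source or a sink, and whose edges have labels in $\{1,\dots,K\}$ that differ on adjacent edges. A representation of it gives a tuple as follows. The spaces $\mathbb C^n$ and $\mathbb C^m$ are the direct sums over sources and over sinks, and $V_l$ is the sum of the maps labelled $l$. The tuple is *cover-exceptional* if the representation is exceptional. By the first fact, such a tuple is a forest in suitable bases. One-dimensional spaces joined by identity maps always give an exceptional representation of a tree.

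We construct cover-exceptional tuples with scalar endomorphisms by induction on $m+n$. By transposition we may assume $m\ge n$.

If $n<m\le(K-1)n+1$, start with $\Lambda_n$, using labels 1 and 2. Attach each of the other $m-n-1$ rows to one column by a label $l\ge3$, using each pair of column and label at most once. In an endomorphism, $P$ preserves $\operatorname{im}V_1+\operatorname{im}V_2$, so $Q$ is scalar by Step 5. The images of the $V_l$ span $\mathbb C^m$, so $P$ is the same scalar.

If $m=n$, start with $\Lambda_{n-1}$ and attach the last column to one row by label 3. Now $Q$ preserves $\ker V_3$, so $P$ is scalar. The $V_l$ have no common kernel, so $Q$ is the same scalar.

If $m>(K-1)n+1$, put $m'=Kn-m<n$. Then $mm'\ge n^2$, so $m'\ge1$ and $m'^2+n^2\le Km'n$. The induction hypothesis gives maps $U_l:\mathbb C^{m'}\to\mathbb C^n$. Their combined map into $(\mathbb C^n)^K$ is injective, since a common kernel would give a nonscalar endomorphism. Reflection produces $K$ maps $\mathbb C^n\to\mathbb C^m$ with only scalar endomorphisms. The same tuple results from the underlying tree by attaching zero sources until every sink has degree $K$, and then reflecting at all sources. It is therefore cover-exceptional, and the claim follows.

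**Step 7: Comparison of the bounds.** The arguments of the two ceilings differ by $1/m+1/n\le1$. If the bounds differ, some integer $K\ge1$ satisfies $0<m^2+n^2-Kmn\le m+n$. Let $n\le m\le M$.

For $K\le2$ we get $(m-n)^2\le2M$, which allows $O(M^{3/2})$ pairs. For $K\ge3$, let $\alpha>K-1$ be the larger root of $\alpha^2-K\alpha+1=0$. Then $0<(m-\alpha n)(m-n/\alpha)\le2m$, so $0<m-\alpha n<4$. This allows $O(M/K)$ pairs for each $K\le M$, and $O(M\log M)$ in total. ∎

### A.2 Auxiliary Lemmas

Let $\mathcal F_t$ be the history of counts and innovations up to time $t$. Put
$$u_t=x_t-\Phi x_{t-1}-d,\qquad z_{l,t}=w_l^\top x_t,$$
so that $x_t=\sum_lz_{l,t}v_l$. The $u_t$ are martingale differences with $\mathbb E(\|u_{t+1}\|^2\mid\mathcal F_t)\lesssim1+\|x_t\|_1$.

Let $g_t=\rho^t$ if $\rho>1$ and $g_t=t$ if $\rho=1$. In both cases $\mathbb E\|x_t\|_1\lesssim g_t$, and hence $\mathbb E\|u_t\|^2\lesssim g_t$. For $\rho>1$, define
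$$\sigma_{l,t}=\sum_{j=0}^{t-1}(|\lambda_l|^2/\rho)^j,\qquad R_{l,T}=\sum_{t\le T}\sigma_{l,t}.$$
Both are nonincreasing in $l$, and $R_{\kappa,T}\asymp r_T^{-2}$.

For $\rho=1$ we use Theorem 3.1 of Ispány and Pap (2014). For a critical primitive branching process with immigration, finite fourth moments and a fixed start, it gives the weak convergence of paths
$$T^{-1}x_{1+\lfloor T\cdot\rfloor}\Rightarrow\mathcal X(\cdot)\,v_1 .\tag{A.3}$$
Here $\mathcal X$ is a square-root diffusion started at zero with constant drift $w_1^\top d>0$. In particular, $\mathcal X$ is continuous and $\mathcal X(1)>0$ almost surely.

Part (b) of the first lemma is a form of the Kesten–Stigum trichotomy. We include a proof because we need nondegeneracy in the presence of immigration.

**Lemma A.1.** *(a) If $\rho\ge1$, and $a_t\in\mathbb C$ and $b_t\in\mathbb C^N$ are $\mathcal F_{t-1}$-measurable, then $|a_t+b_t^\top u_t|\gtrsim_Pg_t^{1/2}\|b_t\|$.*

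*(b) If $\rho>1$, then $\rho^{-t}x_t\to W_1v_1$ almost surely, with $0<W_1<\infty$. For every $l$,*
$$\mathbb E|z_{l,t}|^2\lesssim\rho^t\sigma_{l,t},\qquad|z_{l,t}|^2\gtrsim_P\rho^t\sigma_{l,t}.$$

*Proof.* We have
$$z_{l,t}=\lambda_l^{t-1}z_{l,1}+\sum_{s=2}^t\lambda_l^{t-s}w_l^\top(d+u_s).\tag{A.4}$$
For $\rho>1$, orthogonality of the $u_s$ bounds the variance by a multiple of $\rho^t\sigma_{l,t}$. The Cauchy–Schwarz inequality gives $(\sum_{j<t}|\lambda_l|^j)^2\lesssim\rho^t\sigma_{l,t}$, which bounds the squared mean. This proves the moment bound. It implies $\rho^{-t}z_{l,t}\to0$ almost surely for $l\ge2$.

If $|\lambda_l|^2>\rho$, then (A.4) expresses $\lambda_l^{-t}z_{l,t}$ as a convergent sequence plus an $L^2$-bounded martingale. Call its limit $W_l$. The descendants of $e_s$ contribute $\rho^{-s}W^{(s)}$ to $W_1$, where the $W^{(s)}$ are i.i.d. and nonnegative with mean $w_1^\top d>0$. Hence $W_1>0$ almost surely.

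For (a), this convergence or (A.3) shows that every coordinate of $\Phi x_{t-1}$ exceeds $c_1g_t$ with high probability, for small $c_1$ and large $t$. Choose a cell $\nu$ with $|b_{t,\nu}|\ge\|b_t\|/\sqrt N$. Condition on $\mathcal F_{t-1}$, on $e_t$ and on the other Poisson coordinates. The event $|a_t+b_t^\top u_t|<cg_t^{1/2}\|b_t\|$ confines the remaining Poisson variable to at most $2c\sqrt{Ng_t}+1$ integers. Each has probability at most $(c_1g_t)^{-1/2}$. Taking $c$ small proves (a).

It remains to prove the lower bounds in (b). If $|\lambda_l|^2<\rho$, then $\sigma_{l,t}$ is bounded and (a) suffices.

Suppose $|\lambda_l|^2>\rho$, and choose a cell $\nu$ with $w_{l,\nu}\ne0$. The martingale limit for a family with one ancestor in cell $\nu$ has finite variance. This variance is positive because $\Phi_{\nu\nu}>0$. Given $\mathcal F_t$, the variable $\lambda_l^tW_l$ is the sum of $x_{t,\nu}$ independent copies of that limit and an independent remainder. Since $x_{t,\nu}\to\infty$, the central limit theorem shows that its largest conditional atom tends to zero. Hence $\mathbb P(W_l=0)=0$, as required.

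Finally, suppose $|\lambda_l|^2=\rho$. Up to an almost surely convergent series, $\lambda_l^{-t}z_{l,t}$ is the sum over $s\le t$ of the martingale differences
$$\eta_s=\lambda_l^{-s}w_l^\top(\Phi*x_{s-1}-\Phi x_{s-1}).$$
Their conditional fourth moments are almost surely bounded. Almost surely,
$$\mathbb E(|\eta_s|^2\mid\mathcal F_{s-1})\to W_1\sum_\nu|w_{l,\nu}|^2v_{1,\nu},\qquad\mathbb E(\eta_s^2\mid\mathcal F_{s-1})=(\rho/\lambda_l^2)^s\,W_1\sum_\nu w_{l,\nu}^2v_{1,\nu}+o(1).$$
If $\lambda_l$ is real, so is $\eta_s$. Otherwise the second expression has Cesàro limit zero. In both cases the average conditional variance of $\operatorname{Re}\eta_s$ tends to a positive multiple of $W_1$. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), $t^{-1/2}\sum_{s\le t}\operatorname{Re}\eta_s$ converges in law to a centred normal mixture with that variance. The limit has no atom at zero. ∎

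The next lemma bounds the design from below on a window of fixed length. Filtering by factors of the characteristic polynomial is a classical device; see Lai and Wei (1983).

**Lemma A.2.** *Let $J_t(b)=\min_{h\in\mathbb R}\sum_{r=0}^{2N}(b^\top x_{t+r}+h)^2$, a quadratic form in $b\in\mathbb R^N$.*

*(a) If $\rho\ge1$, then $J_t(b)\gtrsim_Pg_t\|b\|^2$.*

*(b) If $\rho>1$, then $J_t(b)\gtrsim_P\rho^t\sum_l\sigma_{l,t}|b^\top v_l|^2$.*

*Proof.* For a fixed polynomial $q(\zeta)=\sum_rq_r\zeta^r$ with $q(1)=0$, put $y_t=\sum_rq_rx_{t+r}$. Iterating the model gives $y_t=q(\Phi)x_t+O_P(g_t^{1/2})$. Since $\sum_rq_r=0$,
$$|b^\top y_{t+s}|^2\lesssim J_t(b)\qquad(0\le s\le2N-\deg q).\tag{A.5}$$

For (a), take $q(\zeta)=(\zeta-1)\det(\zeta I-\Phi)$. Then $q(\Phi)=0$, so the matrix with columns $y_t,\dots,y_{t+N-1}$ has norm $O_P(g_t^{1/2})$. The vector $y_{t+s}-u_{t+s+N+1}$ and all earlier columns are $\mathcal F_{t+s+N}$-measurable. Apply Lemma A.1(a) with a unit vector orthogonal to the earlier columns. It shows that the distance of $y_{t+s}$ from their span is $\gtrsim_Pg_t^{1/2}$. The absolute determinant is the product of these distances, so the least singular value is $\gtrsim_Pg_t^{1/2}$. Now (A.5) gives (a).

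For (b), the terms with $|\lambda_l|^2<\rho$ are covered by (a). For any other $l$, take $q(\zeta)=(\zeta-1)\prod_{j\ne l}(\zeta-\lambda_j)$. Then $q(\Phi)x_t=q(\lambda_l)z_{l,t}v_l$ with $q(\lambda_l)\ne0$. By (A.5) and (a), uniformly in $b$,
$$|z_{l,t}|^2|b^\top v_l|^2\lesssim J_t(b)+O_P(g_t)\|b\|^2=O_P(1)J_t(b).$$
Lemma A.1(b) completes the proof. ∎

To add these bounds over time, we use an elementary fact. If $\xi_t\ge0$ and $\xi_t\gtrsim_P1$, and if $a_t\ge0$ are constants with divergent sum, then
$$\sum_{t\le T}a_t\xi_t\gtrsim_P\sum_{t\le T}a_t.\tag{A.6}$$
Indeed, for small $c$, the indices with $\xi_t<c$ carry an expected fraction at most $\varepsilon+o(1)$ of the total weight. By Markov's inequality, they carry more than half of it with probability at most $2\varepsilon+o(1)$.

### A.3 Proof of Theorem 4.2

Write the solution of (3.1) as $(\Phi+\hat H,d+\hat h)$. With $z_{0,t}=1$, define
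$$\mathcal Q_T(H,h)=\sum_{t<T}\omega_t\|Hx_t+h\|^2,\qquad\mathcal S_l=\sum_{t<T}\omega_tz_{l,t}u_{t+1}\quad(0\le l\le N).$$
The normal equations give
$$\mathcal Q_T(\hat H,\hat h)=\sum_{l=1}^N(\hat Hv_l)^\top\mathcal S_l+\hat h^\top\mathcal S_0.\tag{A.7}$$
For constants $a_T>0$, Lenglart's inequality gives
$$\sum_{t<T}\omega_t^2|z_{l,t}|^2(1+\|x_t\|_1)=O_P(a_T)\quad\Longrightarrow\quad\|\mathcal S_l\|^2=O_P(a_T).\tag{A.8}$$

For the rest of this subsection, $\omega_t=1$ and $(\mathcal M,k)$ is $(\mathcal L,\kappa)$ or $(\mathbb R^{N\times N},N)$. In both cases, equivalence of norms gives
$$\|H\|^2\lesssim\sum_{l\le k}\|Hv_l\|^2\qquad(H\in\mathcal M).\tag{A.9}$$
Projection onto $\mathcal L$ does not increase the error, so upper bounds on $\|\hat H\|$ also apply to PROJ.

**The case $\rho<1$.** There is a stationary ergodic version with finite second moments (Latour, 1997). Our process can be coupled to agree with it eventually, because the initial families die out. The stationary covariance dominates $\operatorname{diag}(\Phi(I-\Phi)^{-1}d)$, which is positive definite. By the ergodic theorem, $\mathcal Q_T/T$ has a positive definite limit and $\mathcal S_l/T\to0$. Consistency follows from (A.7).

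**The case $\rho=1$.** Apply Lemma A.2(a) to the rows of $H$ and use (A.6). This gives $\mathcal Q_T\gtrsim_PT^2\|H\|^2$. By (A.4), $\mathbb E|z_{l,t}|^2\lesssim t$ for $l\ge2$. Therefore
$$\sum_{t<T}\|z_{1,t}Hv_1+h\|^2\le2\mathcal Q_T+O_P(T^2)\|H\|^2=O_P(1)\mathcal Q_T.$$
The functions $\mathcal X$ and $1$ are almost surely linearly independent in $L^2[0,1]$. Hence (A.3) yields
$$\mathcal Q_T\gtrsim_P\mathcal N_T^2,\qquad\text{where }\mathcal N_T^2=T^2\|H\|^2+T^3\|Hv_1\|^2+T\|h\|^2.$$
It also yields $\max_{t\le T}\|x_t\|=O_P(T)$. By (A.8), $\mathcal S_0=O_P(T)$, $\mathcal S_1=O_P(T^2)$, and $\mathcal S_l=O_P(T^{3/2})$ for $l\ge2$. The right side of (A.7) is thus $O_P(T^{1/2})\mathcal N_T(\hat H,\hat h)$. It follows that $\|\hat H\|=O_P(T^{-1/2})$.

**The case $\rho>1$: upper bounds.** Apply Lemma A.2(b) to the last window and use (A.9). This gives
$$\mathcal Q_T(H,h)\gtrsim_P\rho^T\sum_l\sigma_{l,T}\|Hv_l\|^2\gtrsim\rho^T\sigma_{k,T}\|H\|^2.\tag{A.10}$$
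Least squares is an orthogonal projection, so $\mathcal Q_T(\hat H,\hat h)\le\sum_{t=2}^T\|u_t\|^2=O_P(\rho^T)$. Hence $\|\hat H\|^2=O_P(1/\sigma_{k,T})$, which proves (a) and (b).

**The case $\rho>1$: inconsistency.** Suppose that $H_0\in\mathcal M$ annihilates every $v_l$ with $|\lambda_l|^2\ge\rho$, and that $F\in\mathcal M$ satisfies $\langle F,H_0\rangle\ne0$. We show that
$$|\langle F,\hat H\rangle|\gtrsim_P1.\tag{A.11}$$

Let $\Gamma$ be the symmetric operator of the form $\mathcal Q_{T-1}$ on $\mathcal M\times\mathbb R^N$. It is $\mathcal F_{T-2}$-measurable, and by (A.10) it is invertible with probability tending to one. We work on that event. Put $L(H,h)=Hx_{T-1}+h$, so that $\mathcal Q_T$ has operator $\Gamma+L^*L$. We have
$$\|L(H,h)\|\le\|Hx_{T-2}+h\|+\sum_l\|Hv_l\|\,|z_{l,T-1}-z_{l,T-2}|.$$
By Lemma A.1(b) and (A.10), this is uniformly $O_P(1)\mathcal Q_{T-1}(H,h)^{1/2}$. Equivalently, $\|L\Gamma^{-1}L^*\|=O_P(1)$.

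Put $(H',h')=\Gamma^{-1}(F,0)$. The normal equations and the identity $L(\Gamma+L^*L)^{-1}=(I+L\Gamma^{-1}L^*)^{-1}L\Gamma^{-1}$ give
$$\langle F,\hat H\rangle=a+b^\top u_T,\qquad b=(I+L\Gamma^{-1}L^*)^{-1}(H'x_{T-1}+h'),$$
where $a$ and $b$ are $\mathcal F_{T-1}$-measurable. The assumption on $H_0$ and Lemma A.1(b) give $\mathcal Q_{T-1}(H_0,0)=O_P(\rho^T)$. By the Cauchy–Schwarz inequality,
$$\|F\|\|H'\|\ge\langle F,H'\rangle\ge\frac{\langle F,H_0\rangle^2}{\mathcal Q_{T-1}(H_0,0)}\gtrsim_P\rho^{-T}.$$
Apply Lemma A.1(a) at time $T-1$ to the longest row of $H'$. It gives $\|H'x_{T-1}+h'\|\gtrsim_P\rho^{-T/2}$, and hence $\|b\|\gtrsim_P\rho^{-T/2}$. A second application, at time $T$, proves (A.11).

For ICLSE, the definition of $\kappa$ gives a nonzero member of $\mathcal L_{\mathbb C}$ that annihilates all $v_l$ with $|\lambda_l|>|\lambda_\kappa|$. The span of these vectors is closed under conjugation. Taking a real or imaginary part, we obtain
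$$H_0\in\mathcal L,\qquad\|H_0\|=1,\qquad H_0v_l=0\ \text{ whenever }|\lambda_l|>|\lambda_\kappa|.\tag{A.12}$$
If $|\lambda_\kappa|^2<\rho$, then (A.11) applies with $F=H_0$.

For PROJ, suppose $|\lambda_N|^2<\rho$. Choose a real $w\ne0$ with $w^\top v_l=0$ whenever $|\lambda_l|^2\ge\rho$, and a cell $\nu$ with $w_\nu\ne0$. Let $H_0$ have $\nu$th row $w^\top$ and all other rows zero, and take $F=\Delta_{\nu\nu}$. Projection onto $\mathcal L$ preserves diagonal entries, so (A.11) proves (c). ∎

### A.4 Proof of Theorem 4.3

**Part (a).** Take $H_0$ from (A.12), whose construction did not depend on the size of $|\lambda_\kappa|$. Since $r_T\le1$, for small $\delta$ we have $\Phi_T\in\mathcal L_+$ and $\Phi_T\ge\Phi/2$ entrywise, for all $T$. Let $\mathbb P$ and $\mathbb P'$ be the joint laws of the counts and innovations up to time $T$ under $\Phi$ and $\Phi_T$.

The Kullback–Leibler divergence between Poisson laws satisfies $\mathrm{KL}(\mathrm{Poi}(a)\,\|\,\mathrm{Poi}(b))\le(a-b)^2/b$. The conditional divergence $k_t$ of the step from $t$ to $t+1$ therefore satisfies
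$$k_t\le8\delta^2r_T^2\sum_\nu\frac{(H_0x_t)_\nu^2}{(\Phi x_t)_\nu}\le8\delta^2r_T^2\,Z\rho^{-t}\|H_0x_t\|^2.$$
Cells with $(\Phi x_t)_\nu=0$ are omitted, since both Poisson means vanish there. The variable $Z$ is the supremum of $\rho^t/(\Phi x_t)_\nu$ over all other pairs $(t,\nu)$. By Lemma A.1(b), $Z$ is almost surely finite under $\Phi$, and
$$\mathbb E\sum_{t<T}\rho^{-t}\|H_0x_t\|^2\lesssim R_{\kappa,T}\asymp r_T^{-2}.$$
Given $\eta>0$, we can thus choose $\delta$ so that the event $\mathcal E=\{\sum_{t<T}k_t\le\eta\}$ has $\mathbb P(\mathcal E)\ge1-\eta$ for all $T$.

Define a third law $\mathbb P''$ that uses $\Phi_T$ for the step from $t$ to $t+1$ if $k_1+\dots+k_t\le\eta$, and uses $\Phi$ otherwise. The chain rule gives $\mathrm{KL}(\mathbb P\,\|\,\mathbb P'')\le\eta$. By Pinsker's inequality, the total variation distance satisfies $\mathrm{TV}(\mathbb P,\mathbb P'')\le\sqrt{\eta/2}$. The laws $\mathbb P'$ and $\mathbb P''$ agree on every path in $\mathcal E$, so
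$$\mathrm{TV}(\mathbb P',\mathbb P'')\le\mathbb P''(\mathcal E^c)\le\eta+\sqrt{\eta/2}.$$
Hence $\mathrm{TV}(\mathbb P,\mathbb P')\le\eta+\sqrt{2\eta}$, which is at most $2\varepsilon$ for small $\eta$. The open balls of radius $\delta r_T$ around $\Phi$ and $\Phi_T$ are disjoint. The two error probabilities therefore sum to at least $1-2\varepsilon$.

**Part (b).** Take $\omega_t=(1+\|x_t\|_1)^{-1}$. By Lemma A.1(b), the sequence $\rho^t\omega_t$ is almost surely bounded away from zero and infinity. Sum Lemma A.2(b) over all windows, and use (A.6) with $a_t=\sigma_{l,t}$ for each $l$. This gives $\mathcal Q_T\gtrsim_P\sum_lR_{l,T}\|Hv_l\|^2$. The term $t=1$ of $\mathcal Q_T$ gives $\|h\|^2\lesssim\mathcal Q_T+\|H\|^2$. Therefore
$$\mathcal Q_T(H,h)\gtrsim_P\sum_lR_{l,T}\|Hv_l\|^2+\|h\|^2.$$
By (A.8) and Lemma A.1(b), $\mathcal S_0=O_P(1)$ and $\mathcal S_l=O_P(R_{l,T}^{1/2})$ for $l\ge1$. Substituting into (A.7) and using the Cauchy–Schwarz inequality, we obtain
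$$\sum_lR_{l,T}\|\hat Hv_l\|^2+\|\hat h\|^2=O_P(1).$$
By (A.9), $\|\hat H\|^2=O_P(1/R_{\kappa,T})=O_P(r_T^2)$.

**Part (c).** Keep $\Phi$ fixed, observe only the counts, and increase one entry $d_\nu$ by $\delta$. The conditional divergences now satisfy $k_t\le\delta^2/((\Phi x_t)_\nu+d_\nu)$. The series $\sum_t((\Phi x_t)_\nu+d_\nu)^{-1}$ converges almost surely by Lemma A.1(b). The argument of part (a) gives a fixed $\delta>0$ for which the two laws are within total variation distance $1/2$ for every $T$. No estimator of $d_\nu$ can be consistent under both. ∎
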